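# Mediation effects up to a finite list: Sharp limits for bounded partially linear generators without smoothness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mediation analysis; Conditional generators; Partially linear models; Minimax estimation; Exponential tilting

## Abstract

Generative mediation networks let the treatment and the mediators act linearly, and leave the rest to generators that are only assumed continuous and bounded. We ask how accurately any method can separate direct from indirect effects under such assumptions. Consider a randomized binary treatment, bounded path coefficients, and a separate generator for each mediator, whose nonlinear part lies in $[-1,1]$ and has conditional standard deviation at least $\sigma_p\in(0,1)$. We prove that the effects can be estimated uniformly up to a finite list of candidates, and that the shortest such list has exactly $\prod_p\lfloor 1/\sigma_p\rfloor$ entries. Its optimal error has order $1/\log n$. In particular, a uniformly consistent estimator exists if and only if every $\sigma_p>1/2$. We find the exact asymptotic minimax error on both sides of this threshold. For one mediator, we also find the limiting error of every list that is too short. The optimal procedures ignore the covariates, so they remain valid when mediator–outcome confounders are unobserved.

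## 1. Introduction

Causal mediation analysis divides the effect of a treatment into an indirect part, carried by mediators, and a direct part. Randomization makes the total effect easy to estimate. The division is harder, because covariates can still confound the mediators and the outcome.

Zhang, Lin, Song and Ning [1] address this problem with the generative adversarial mediation network (GAMN). Its generators are linear in the treatment and the mediators, and combine covariates and noise arbitrarily. Each mediator has its own generator and its own noise. Their convergence statement concerns a fixed distribution, and asks that the target generator be continuous and bounded, with no quantitative smoothness. This raises a question: *what accuracy can be guaranteed over the whole of such a model, by any method?*

Existing theory suggests that none can. Without smoothness, confounding can be hidden at scales finer than the sample resolves [2–4]. In the usual partially linear model, the minimax risk stays bounded away from zero when neither nuisance function can be approximated [5].

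The generative model turns out to behave differently. Take a randomized treatment, bounded path coefficients, and one mediator whose nonlinear part lies in $[-1,1]$ with conditional standard deviation at least $\sigma$. Let $A$ bound the effect of treatment on the mediator, and let $B$ bound the nonlinear part of the outcome. Under the assumptions of Section 2, the best uniformly valid fixed-length interval for the indirect effect has half-length asymptotic to

$$
\begin{cases}
AB\,\operatorname{artanh}\big(\sqrt{1-\sigma^2}\big)/\log n, & 1/\sqrt2\le\sigma<1,\\
AB\,\operatorname{artanh}\big(1/(2\sigma)\big)/\log n, & 1/2<\sigma\le 1/\sqrt2,\\
AB/(2\sigma), & 0<\sigma\le 1/2 .
\end{cases}
$$

Even in the last case the ambiguity is finite. A union of $\lfloor1/\sigma\rfloor$ shrinking intervals is uniformly valid, and fewer intervals do not suffice at high confidence. With several mediators these counts multiply.

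Section 2 reviews earlier results and states the model. Section 3 constructs the estimators, and Section 4 states the theorems. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Existing benchmark results and counterfactual framework

The usual partially linear model restricts only the conditional mean of the outcome. Its coefficient is estimable at rate $n^{-1/2}$ when the nuisance functions can be learned fast enough [6,7]. Ritov and Bickel [2] and Robins and Ritov [3] showed that such guarantees fail without regularity conditions. Recent work gives sharp rates in terms of the errors of black-box learners [5] and shows that independent treatment noise can improve such rates [8]. We assume no accurate learner, and allow the noise law to depend on the covariates.

A second line of work removes confounding through extreme outcomes [9–11]. The closest result is that of Wang and Miao [11], who identify and consistently estimate additive effects from extreme quantiles. They require light tails and a bounded ratio between the conditional and marginal densities of the error. The support of the error then cannot move with the exposure. Our variance condition allows it to move, which is what creates several candidates.

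Finite ambiguity is known for non-Gaussian models with *linear* hidden confounding [12]. In the nonlinear confounding model of Tramontano, Drton and Etesami [13], a coefficient matrix that is not generically identifiable has infinitely many compatible values.

We observe $n$ independent copies of $(X,T,\boldsymbol M,Y)$, with $P\ge1$ mediators generated as in [1]:

$$
\begin{aligned}
M^p&=a_pT+U^p, & U^p&=f_p(X,Z^p),\quad p=1,\dots,P,\\
Y&=\boldsymbol b^\top\boldsymbol M+c'T+V, & V&=f_Y(X,Z_Y).
\end{aligned}\tag{1}
$$

Fix $A,B>0$, $\sigma_1,\dots,\sigma_P\in(0,1)$ and $K\ge B/(2\sigma_{\min})$, where $\sigma_{\min}=\min_p\sigma_p$. The model $\mathcal P$ consists of all laws (1) satisfying the following conditions.

- **A.1** The variables $X,T,Z^1,\dots,Z^P,Z_Y$ are independent. Here $X\in[0,1]^d$ with $d\ge1$, $T$ is Bernoulli$(1/2)$, and the noises are standard Gaussian vectors.
- **A.2** The functions $f_p$ and $f_Y$ are continuous, with $|f_p|\le1$ and $|f_Y|\le B$.
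- **A.3** $\operatorname{Var}f_p(x,Z^p)\ge\sigma_p^2$ for all $x$ and $p$.
- **A.4** $|a_p|\le A$ and $|b_p|\le K$ for all $p$.

Independence of $T$ and $X$ follows [1, Section 3.3]. The bound $|f_p|\le1$ fixes the unit of each mediator. Condition A.3 is not stated in [1]. It is the usual residual variance condition [5], and some such condition is needed to identify $\boldsymbol b$.

The counterfactual direct and indirect effects are

$$
\mathbb E[Y(1,\boldsymbol M(0))-Y(0,\boldsymbol M(0))]=c',\qquad
\mathbb E[Y(1,\boldsymbol M(1))-Y(1,\boldsymbol M(0))]=\boldsymbol a^\top\boldsymbol b=:\theta .
$$

Both are identified at every law in $\mathcal P$, since $b_p=\mathbb E\operatorname{Cov}(M^p,Y\mid X,T)/\mathbb E\operatorname{Var}(M^p\mid X,T)$.

For an integer $L\ge1$ and a fixed level $0<\alpha<1/(L+1)$, define the minimax radius

$$
r_n(L)=\inf\Big\{r:\ \exists\,\hat\theta_1,\dots,\hat\theta_L\ \text{ with }\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\min_j|\hat\theta_j-\theta|>r\big)\le\alpha\Big\}.\tag{2}
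$$

The estimators may use all the data, the constants of the model, and extra randomness. Thus $r_n(1)$ is the optimal half-length of a uniformly valid fixed-length confidence interval.

## 3. Methodology

### 3.1. Key motivation

Among controls, $\boldsymbol M=\boldsymbol U$, and $Y-\boldsymbol b^\top\boldsymbol M$ is independent of $\boldsymbol M$ given $X$. Reweighting by any function of this residual therefore leaves the variance of $M^p$ at least $\sigma_p^2$.

Take one mediator and put nearly all the weight on the largest residuals. It follows that the upper convex hull of the support of $(M,Y)$ has an edge of slope $b$ and horizontal length at least $2\sigma$. At most $\lfloor1/\sigma\rfloor$ such edges fit over $[-1,1]$. The support cannot be estimated uniformly, but exponential weights give a substitute that can.

### 3.2. Tilted variance sets

#### 3.2.1. The single mediator case

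Let $(u_i,y_i)$, $i\le m$, be the mediator and outcome values of $m\ge3$ controls. Choose a residual bound $\bar B$ and a level $\alpha'\in(0,1)$. For a candidate slope $t$ and a real number $\ell$, set

$$
w_i(t,\ell)=\frac{e^{\ell(y_i-tu_i)}}{\sum_j e^{\ell(y_j-tu_j)}},\qquad
q(t,\ell)=\max_i w_i,\qquad
s^2(t,\ell)=\frac12\sum_{i,j}w_iw_j(u_i-u_j)^2 .
$$

The last quantity is the weighted variance of the mediator. Put $\lambda=\bar B^{-1}\log(m/\log m)$. The *tilted variance set* $\hat C$ consists of all $t\in[-K,K]$ such that $\max_i|y_i-tu_i|\le\bar B$ and

$$
s^2(t,\ell)\ \ge\ \sigma^2-q(t,\ell)-\sqrt{8q(t,\ell)\log(3/\alpha')}
\qquad\text{for }\ell\in\{\lambda/2,\ \lambda,\ -\lambda\}.\tag{3}
$$

#### 3.2.2. The multiple mediators case

Write $L_p=\lfloor1/\sigma_p\rfloor$ and $L^*=\prod_pL_p$. Take two disjoint groups of $m=\lfloor n/5\rfloor$ controls, and let $\alpha'=\alpha/(3P)$. If there are too few controls, or a set below is empty, report zero.

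**Algorithm 1.**

1. Estimate $\boldsymbol a$ by the difference of the arm means of $\boldsymbol M$, clipped to $[-A,A]^P$. Call it $\hat{\boldsymbol a}$.
2. For each $p$, compute $\hat C$ from $(M^p,Y)$ in the first group, with $\sigma=\sigma_p$ and $\bar B=B+PK$. Cover it by $L_p$ intervals of the length given in Proposition 1(b), and keep their centres.
3. Combine the centres into $L^*$ vectors $\tilde{\boldsymbol b}$, and report the numbers $\hat{\boldsymbol a}^\top\tilde{\boldsymbol b}$.
4. If $L^*=1$, refine the estimate. Let $e_n$ be the largest interval radius in step 2. For each $p$, compute $\hat C$ from $(M^p,\ Y-\sum_{p'\ne p}\tilde b_{p'}M^{p'})$ in the second group, with $\bar B=B+Pe_n$. Let $\hat b_p=(\min\hat C+\max\hat C)/2$, and report $\hat{\boldsymbol a}^\top\hat{\boldsymbol b}$ instead.

Candidates for the direct effect are obtained by subtracting these numbers from the difference of the arm means of $Y$.

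## 4. Theoretical view

For $1/2<\sigma<1$, define

$$
\kappa(\sigma)=\begin{cases}\operatorname{artanh}\big(1/(2\sigma)\big),&\sigma\le1/\sqrt2,\\ \operatorname{artanh}\sqrt{1-\sigma^2},&\sigma\ge1/\sqrt2.\end{cases}
$$

**Proposition 1.** *Let $y_i=bu_i+v_i$ with $|b|\le K$, $|u_i|\le1$ and $|v_i|\le\bar B$. Suppose that, given a $\sigma$-field $\mathcal F$ that determines all the $v_i$, the $u_i$ are independent with variances at least $\sigma^2$, where $0<\sigma<1$.*

*(a) For every $m\ge3$, $\mathbb P(b\in\hat C)\ge1-\alpha'$.*

*(b) For $m\ge m_0(\sigma,\alpha')$, the set $\hat C$ is always covered by $\lfloor1/\sigma\rfloor$ intervals of length $C_\sigma/\lambda$, where $C_\sigma$ depends only on $\sigma$.*

*(c) If $\sigma>1/2$, then $\operatorname{diam}\hat C\le(2\kappa(\sigma)+o(1))/\lambda$ as $m\to\infty$. The $o(1)$ term depends only on $m,\sigma,\alpha'$.*

**Theorem 1 (exact list size).** *Assume A.1–A.4, and fix $L\ge1$ and $0<\alpha<1/(L+1)$.*

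*(a) If $L<L^*$, then $\liminf_n r_n(L)>0$.*

*(b) If $L\ge L^*$, then $r_n(L)\asymp1/\log n$. Algorithm 1 attains this rate.*

**Theorem 2 (exact constants).** *Under the same assumptions:*

*(a) If $\sigma_{\min}>1/2$, then $r_n(1)\log n\to AB\sum_p\kappa(\sigma_p)$. Algorithm 1 attains this constant.*

*(b) If $\sigma_{\min}\le1/2$, then $r_n(1)\to AB/(2\sigma_{\min})$.*

*(c) If $P=1$ and $L<\lfloor1/\sigma_1\rfloor$, then*

$$
r_n(L)\to\frac{AB}{\sigma_1L(L+1)} .
$$

*Both theorems also hold with the direct effect $c'$ in place of $\theta$.*

Letting $\alpha$ decrease slowly in Theorem 1 shows that a uniformly consistent estimator exists exactly when $\sigma_{\min}>1/2$.

**Corollary 1.** *Assume A.1–A.4. For any random intervals $I_n$ and any numbers $\ell_n=o(1/\log n)$,*

$$
\inf_{\mathbb P\in\mathcal P}\mathbb P(\theta\in I_n,\ |I_n|\le\ell_n)\to0 .
$$

**Proof.** See the Appendix for all four statements. ◆

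**Remark on generator-based intervals.** The intervals in [1, Section 3.2] are quantiles of averages over $n$ independent draws of generator noise. If the fitted nonlinear parts are uniformly bounded, these averages have conditional variance $O(1/n)$. The intervals then have length $O_{\mathbb P}(n^{-1/2})$ uniformly, so their worst-case coverage over $\mathcal P$ tends to zero.

**Remark on unobserved confounders.** The upper bounds use neither the values of $X$ nor continuity. They hold for measurable generators and an unobserved $X$ of any dimension. In that setting, Lemma 2 shows that at most $L^*$ vectors $\boldsymbol b$ are compatible with the observed law. The lower bounds hold even for an observed, uniformly distributed scalar $X$. So observing the confounder changes none of the limits in Theorem 2.

**Remark on the contributions.** The proofs borrow three ideas: randomizing nuisance functions over small cells [2–4], emphasizing extreme outcomes [9–11], and exchanging the roles of independent sources [12]. To our knowledge, the list size, the threshold, the constants and the set (3) are new.

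## 5. Examples

The examples below are exact calculations. No simulations are reported.

### 5.1. One mediator

**Table 1.** Minimax radii for $P=1$ and $A=B=1$.

| $\sigma$ | $L^*$ | $r_n(1)$ | $r_n(2)$ | $r_n(3)$ |
|---|---|---|---|---|
| 0.8 | 1 | $\sim\log2/\log n$ | $\asymp1/\log n$ | $\asymp1/\log n$ |
| 0.6 | 1 | $\sim\log11/(2\log n)$ | $\asymp1/\log n$ | $\asymp1/\log n$ |
| 0.5 | 2 | $\to1$ | $\asymp1/\log n$ | $\asymp1/\log n$ |
| 0.3 | 3 | $\to5/3$ | $\to5/9$ | $\asymp1/\log n$ |

To see the obstruction at $\sigma=1/2$, take independent fair signs $\xi_1,\xi_2$. Let $U=(\xi_1+\xi_2)/2$ and $Y=(\xi_1-\xi_2)/2$. Then $Y=U-\xi_2=-U+\xi_1$. The slope is $1$ if $\xi_2$ is the confounder and $-1$ if $\xi_1$ is. A sufficiently rough dependence on $X$ conceals which holds.

The next two examples show that the architecture matters. They allow piecewise constant dependence on $X$, as our upper bounds do. In each, the slab construction of Lemma 3 with $\chi\equiv1$ turns a latent variable into an observed but uninformative covariate.

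### 5.2. A restriction on the mean is not enough

Suppose we require only that $\mathbb E[V\mid X,U]$ be a function of $X$. Fix any $\sigma<1$ and put $\tau=\sqrt{1-\sigma^2}$. Let $\xi$ be a latent fair sign, and let $U=\pm1$ with $\mathbb E[U\mid\xi]=\tau\xi$. Let $Y=\pm B/2$ with

$$
\mathbb E[Y\mid U,\xi]=b(U-\xi/\tau),\qquad |b|(1+1/\tau)\le B/2 .
$$

Then $\operatorname{Var}(U\mid\xi)=\sigma^2$, and $V=Y-bU$ satisfies $|V|\le B$ and $\mathbb E[V\mid U,\xi]=-b\xi/\tau$. Since $\mathbb E[\xi\mid U]=\tau U$, the pair $(U,2Y/B)$ consists of independent fair signs for every such $b$. A whole interval of slopes is indistinguishable, so no finite list is uniformly consistent.

### 5.3. Pairwise independent mediators are not enough

Let $P\ge4$ be even and put $\eta=1/(P-1)$. With probability $\eta$, let $Y=0$ and $\boldsymbol U=\pm\boldsymbol 1$ with a fair sign. Otherwise, let $\boldsymbol U$ be uniform on the sign vectors with sum zero, and let $Y=\pm B$ with an independent fair sign.

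For either choice $\boldsymbol b=\pm(B/P)\boldsymbol 1$, the residual $V=Y-\boldsymbol b^\top\boldsymbol U$ equals $\pm B$. Take it as the latent variable. Given $V$, the mediators have variance $1-\eta^2\ge8/9$ and covariances $-(1-\eta)/(P-1)+\eta-\eta^2=0$. Being binary, they are pairwise independent.

With $\boldsymbol a=A\boldsymbol 1$, the effects $\theta=\pm AB$ are nevertheless indistinguishable. The threshold $1/2$ therefore relies on the full conditional independence that separate generators provide.

## 6. Conclusion

Bounded partially linear generators carry more information than partially linear means. Under A.1–A.4, they determine the mediation effects uniformly up to $\prod_p\lfloor1/\sigma_p\rfloor$ candidates, however rough the confounding is.

The results have three limitations. First, they describe the worst case. The logarithmic rate is slow, and narrow intervals with uniform validity need further assumptions. Second, the procedures need the constants in A.2–A.4 and an exactly correct linear structure. We do not claim that adversarial training attains our bounds. Third, for $L\ge2$ we have found the exact constant only in the case of Theorem 2(c). Otherwise Theorem 1 gives only the order.

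## Appendix

We use two elementary facts. A mixture of laws with variance at least $s^2$ has variance at least $s^2$. The support of a compactly supported law with variance at least $s^2$ contains two points at distance at least $2s$.

For $0\le\tau\le1$, put

$$
F(\tau)=\max_{0\le\beta\le1}(\beta-\tau^2\beta^2)=\begin{cases}1-\tau^2,&\tau^2\le1/2,\\ 1/(4\tau^2),&\tau^2\ge1/2.\end{cases}
$$

This function is strictly decreasing, and $F(\tanh\kappa(\sigma))=\sigma^2$.

### I. Exponential tilts

For a law $\rho$ on $[-1,1]$, let $\rho^h$ be the law proportional to $e^{hu}\rho(du)$.

**Lemma 1.** *Let $0<s<1$ and $H=\{h\in\mathbb R:\operatorname{Var}\rho^h\ge s^2\}$.*

*(a) If $s>1/(L+1)$, then $H$ is covered by $L$ intervals whose length depends only on $s$ and $L$.*

*(b) If $s>1/2$, then $\operatorname{diam}H\le2\kappa(s)$.*

**Proof.** (a) Put $\zeta=1/(L+1)$, $\epsilon=(s-\zeta)/2$ and $\pi=(s^2-(\zeta+\epsilon)^2)/8>0$. For $h\in H$, let

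$$
x_-=\inf\{x:\rho^h[-1,x]\ge\pi\},\qquad x_+=\sup\{x:\rho^h[x,1]\ge\pi\}.
$$

The mass outside $[x_-,x_+]$ is at most $2\pi$. The second moment about the midpoint gives $s^2\le(x_+-x_-)^2/4+8\pi$, so $x_+-x_-\ge2\zeta+2\epsilon$. Hence $[x_-+\epsilon,x_+-\epsilon]\subset(-1,1)$ contains one of the points $g_j=-1+2j\zeta$, $1\le j\le L$. Assign $h$ to such a $j$. Then

$$
O_j(h):=\frac{\rho^h[g_j+\epsilon,1]}{\rho^h[-1,g_j-\epsilon]}\in[\pi,1/\pi].
$$

For $h'>h$ we have $O_j(h')\ge e^{2\epsilon(h'-h)}O_j(h)$. Two values assigned to the same $j$ therefore differ by at most $\epsilon^{-1}\log(1/\pi)$.

(b) After tilting $\rho$, we may write two given elements of $H$ as $\pm h$ with $h\ge0$. Let $\check\rho$ be the reflection of $\rho$ about zero. The law proportional to $e^{hu}(\rho+\check\rho)$ is a mixture of $\rho^h$ and the reflection of $\rho^{-h}$, so its variance is at least $s^2$.

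This law equals $(1+\tanh hu)\,\nu(du)$, where $\nu$ is the symmetric law proportional to $\cosh(hu)(\rho+\check\rho)$. Its second moment is $\beta=\int u^2d\nu$. Its mean is $\int u\tanh(hu)\,d\nu\ge\beta\tanh h$, by concavity of $\tanh$ on $[0,\infty)$. Thus $s^2\le\beta-\beta^2\tanh^2h\le F(\tanh h)$, which gives $h\le\kappa(s)$. ◆

**Proof of Proposition 1.** (a) At $t=b$ the weights are $\mathcal F$-measurable, and $\sum_iw_i^2\le q$. Hence

$$
\mathbb E[s^2(b,\ell)\mid\mathcal F]\ge\sigma^2\sum_{i\ne j}w_iw_j\ge\sigma^2-q .
$$

McDiarmid's inequality [14] states that a function of independent variables, which changes by at most $c_i$ when the $i$th variable changes, falls more than $x$ below its mean with probability at most $\exp(-2x^2/\sum_ic_i^2)$. Here $c_i=4w_i$, so the probability is at most $e^{-x^2/(8q)}$. Each of the three inequalities in (3) thus fails with probability at most $\alpha'/3$.

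(b) For $t\in\hat C$, the residual bound gives $q(t,\lambda/2)\le e^{\lambda\bar B}/m=1/\log m$. By (3), $s^2(t,\lambda/2)\ge\sigma^2-o(1)$. For fixed $\ell$, the law $\sum_iw_i(t,\ell)\delta_{u_i}$ is the tilt by $-\ell t$ of a law that does not depend on $t$. Apply Lemma 1(a) with $L=\lfloor1/\sigma\rfloor$ and a fixed $s\in(1/(L+1),\sigma)$.

(c) Let $t,t'\in\hat C$. By (b), $\lambda|t-t'|\le C_\sigma$, so $q(t',\pm\lambda)\le e^{2C_\sigma}q(t,\pm\lambda)$. By the Cauchy–Schwarz inequality,

$$
\sum_ie^{\lambda(y_i-tu_i)}\sum_ie^{-\lambda(y_i-tu_i)}\ge m^2,
\qquad\text{so}\qquad
q(t,\lambda)\,q(t,-\lambda)\le \frac{e^{2\lambda\bar B}}{m^2}=\frac1{(\log m)^{2}}.
$$

For one $\ell\in\{\lambda,-\lambda\}$, both $q(t,\ell)$ and $q(t',\ell)$ are therefore at most $e^{2C_\sigma}/\log m$. Both weighted variances are then at least $\sigma^2-o(1)$. Lemma 1(b) and continuity of $\kappa$ give $\lambda|t-t'|\le2\kappa(\sigma)+o(1)$. ◆

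### II. Compatible slopes

Let $\mathcal Q$ be the set of mixtures of product laws $\nu_1\otimes\dots\otimes\nu_P\otimes\delta_v$, where $|v|\le B$ and $\nu_p$ is a law on $[-1,1]$ with variance at least $\sigma_p^2$. These product laws form a weakly compact set, so $\mathcal Q$ is convex and weakly compact. Conditioning on $(X,Z_Y)$ shows that the law of $(\boldsymbol U,V)$ in (1) belongs to $\mathcal Q$.

For a law $\mu$ of $(\boldsymbol U,Y)$, define

$$
S(\mu)=\{\boldsymbol t\in\mathbb R^P:\ \text{the law of }(\boldsymbol U,\,Y-\boldsymbol t^\top\boldsymbol U)\text{ belongs to }\mathcal Q\}.
$$

If $\mu$ is the law of $(\boldsymbol M,Y)$ among controls, then $\boldsymbol b\in S(\mu)$.

**Lemma 2.** *(a) If $\boldsymbol t,\boldsymbol t'\in S(\mu)$, then $\sum_p\sigma_p|t_p-t_p'|\le B$.*

*(b) The $p$th coordinate takes at most $L_p$ values on $S(\mu)$.*

*(c) If $P=1$ and $t_0<\dots<t_L$ lie in $S(\mu)$, then $t_L-t_0\le2B/(\sigma_1(L+1))$.*

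**Proof.** (a) Take a mixture representation for $\boldsymbol t$. Since $\boldsymbol t'\in S(\mu)$, almost every component is supported in $\{|v+(\boldsymbol t-\boldsymbol t')^\top\boldsymbol u|\le B\}$. On the support of that product law, $(\boldsymbol t-\boldsymbol t')^\top\boldsymbol u$ varies by at least $2\sum_p\sigma_p|t_p-t'_p|$.

(b) Let $\boldsymbol t\in S(\mu)$, and let $E$ be the compact support of $(U^p,Y)$. Condition also on the other mediators. This writes the law of $(U^p,Y)$ as a mixture of laws on lines $y-t_pu=\text{constant}$, each with $u$-variance at least $\sigma_p^2$.

Almost every component is supported in $E$, and the constants come arbitrarily close to $\max_E(y-t_pu)$. By compactness, this maximum is attained at two points whose $u$-coordinates differ by at least $2\sigma_p$.

Suppose $(u,y)$ is a maximizer for $t_p$ and $(u',y')$ is one for $t_p'>t_p$. Adding the two optimality inequalities gives $u\ge u'$. So $L+1$ distinct slopes force the horizontal extent $W$ of $E$ to satisfy $W\ge2\sigma_p(L+1)$. Since $W\le2$, the claim follows.

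(c) On $E$ we have $(t_L-t_0)u=(y-t_0u)-(y-t_Lu)\in[-2B,2B]$. Hence $(t_L-t_0)W\le4B$, and $W\ge2\sigma_1(L+1)$. ◆

### III. Upper bounds

With probability tending to one uniformly, there are at least $2m$ controls, and the differences of arm means estimate $\boldsymbol a$ and $c'+\theta$ within $n^{-1/3}$. For any $\hat{\boldsymbol b}$,

$$
|\hat{\boldsymbol a}^\top\hat{\boldsymbol b}-\theta|\le A\|\hat{\boldsymbol b}-\boldsymbol b\|_1+K\|\hat{\boldsymbol a}-\boldsymbol a\|_1.\tag{4}
$$

It therefore suffices to locate $\boldsymbol b$, for either effect. We condition on the treatment assignments.

**Theorem 1(b).** In step 2, Proposition 1 applies with $v_i=V_i+\sum_{p'\ne p}b_{p'}U_i^{p'}$. Take $\mathcal F$ generated by the covariates and all noises except the $Z_i^p$. With probability at least $1-\alpha/3$, one of the $L^*$ vectors is within $e_n=O(1/\log n)$ of $\boldsymbol b$ in every coordinate. Now use (4).

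**Theorem 2(a).** Condition also on the first group, on the event just described. In step 4 the residuals are $V_i+\sum_{p'\ne p}(b_{p'}-\tilde b_{p'})U_i^{p'}$, which are bounded by $B+Pe_n$. Here $1/\lambda=(B+o(1))/\log n$. By Proposition 1(a) and (c), outside a further event of probability at most $\alpha/3$,

$$
|\hat b_p-b_p|\le\frac{B\kappa(\sigma_p)+o(1)}{\log n}\qquad\text{for all }p.
$$

Again use (4).

**Theorem 2(b) and (c).** The law $\mu$ of the controls lives on a fixed compact box. Its empirical version $\hat\mu$ converges to it in Wasserstein distance $W_1$, in probability and uniformly in $\mu$. Choose $\epsilon_n\to0$ with $\sup_{\mathcal P}\mathbb P(W_1(\hat\mu,\mu)>\epsilon_n)\to0$, and define the compact set

$$
\hat S=\{\boldsymbol t\in[-K,K]^P:\ \boldsymbol t\in S(\mu')\text{ for some }\mu'\text{ with }W_1(\mu',\hat\mu)\le\epsilon_n\}.
$$

It contains $\boldsymbol b$ with probability tending to one uniformly.

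Take any sequence of data sets with $n\to\infty$, and a fixed number of points in each $\hat S$. Along a subsequence, $\hat\mu$ converges to some $\mu_\infty$ and the points converge. Their limits lie in $S(\mu_\infty)$, because $\mathcal Q$ is closed.

Lemma 2(a) therefore shows that the $\ell_1$-diameter of $\hat S$ is at most $B/\sigma_{\min}+o(1)$, uniformly in the data. The midpoint of the range of $\hat{\boldsymbol a}^\top\boldsymbol t$ over $\hat S$ gives the upper bound in (b).

For (c), put $\delta=B/(\sigma_1L(L+1))$ and fix $\epsilon>0$. By the same argument and Lemma 2(c), for large $n$ the set $\hat S$ never contains $L+1$ points with consecutive gaps at least $2(\delta+\epsilon)$. Greedy covering from the left then uses at most $L$ intervals of radius $\delta+\epsilon$. Apply (4) to their centres.

### IV. Lower bounds

**Lemma 3.** *For each $n$, let $\mu_{n,0},\dots,\mu_{n,L}$ be within total variation distance $o(1/n)$ of a common law, and let $\boldsymbol b_{n,j}\in S(\mu_{n,j})\cap[-K,K]^P$. Put $\theta_{n,j}=A\boldsymbol 1^\top\boldsymbol b_{n,j}$. Then there are $L+1$ priors on $\mathcal P$, the $j$th supported on $\theta=-c'=\theta_{n,j}$, whose distributions of the full sample are within $o(1)$ of a common distribution. If the $\theta_{n,j}$ are pairwise at least $2\delta_n$ apart, then $r_n(L)\ge\delta_n$ for large $n$, for either effect.*

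**Proof.** Fix $Q\in\mathcal Q$ with mixing measure $\Pi$. Let $X$ be uniform, and cut $[0,1]^d$ into $N$ equal slabs along the first coordinate. For each slab $k$, draw $(\nu_{1k},\dots,\nu_{Pk},v_k)$ independently from $\Pi$.

Since $\sigma_p<1$, there is a law $\gamma_p$ on $[-1,1]$ with variance at least $\sigma_p^2$ and density bounded away from zero. Let $\gamma_Y$ be uniform on $[-B,B]$. Choose a continuous $\chi:[0,1]^d\to[0,1-\eta]$ that vanishes where slabs meet and has integral at least $1-2\eta$. For $x$ in slab $k$, give $U^p$ and $V$ the conditional laws

$$
\chi(x)\nu_{pk}+(1-\chi(x))\gamma_p,\qquad \chi(x)\delta_{v_k}+(1-\chi(x))\gamma_Y .
$$

These laws satisfy A.3 and are continuous in $x$ in total variation. Each dominates $c$ times Lebesgue measure on its interval, for some $c>0$ independent of $x$. Their quantile functions $G_x$ therefore satisfy

$$
|G_x(s)-G_{x'}(s')|\le c^{-1}\big(|s-s'|+\mathrm{TV}_{x,x'}\big),
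$$

where $\mathrm{TV}_{x,x'}$ is the distance between the laws at $x$ and $x'$. With $\Phi$ the normal distribution function, the generators $G_x(\Phi(z_1))$ thus satisfy A.2.

Outside an event of probability at most $n^2/N+2n(P+1)\eta$, the $X_i$ lie in distinct slabs and no $\gamma$ component is used. Averaged over the prior, the sample $(\boldsymbol U_i,V_i)_{i\le n}$ can be coupled to agree, off this event, with an i.i.d. sample from $Q$ that is independent of the $X_i$. Take $N=n^3$ and $\eta=n^{-2}$.

Apply this construction to the law $Q$ of $(\boldsymbol U,Y-\boldsymbol b_{n,j}^\top\boldsymbol U)$ under $\mu_{n,j}$, with $\boldsymbol a=A\boldsymbol 1$, $\boldsymbol b=\boldsymbol b_{n,j}$ and $c'=-\theta_{n,j}$. Then $\boldsymbol M=A\boldsymbol 1T+\boldsymbol U$ and $Y=\boldsymbol b^\top\boldsymbol U+V$. Up to $o(1)$ in total variation, the pairs $(\boldsymbol U_i,Y_i)$ form a sample from the common law, independent of the $(X_i,T_i)$. This proves the first claim.

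Any $L$ intervals of radius less than $\delta_n$ miss at least one $\theta_{n,j}$. Under one of the priors, the miss probability is thus at least $1/(L+1)-o(1)>\alpha$. ◆

**Theorem 1(a) and Theorem 2(b), (c).** Choose integers $1\le k_p\le L_p$, slopes $t_{pj}$ and independent fair signs $\xi_{pj}$, for $1\le j\le k_p$. Let $\mu$ be the law of

$$
U^p=\sigma_p\sum_{j}\xi_{pj},\qquad Y=\sum_p\sigma_p\sum_jt_{pj}\xi_{pj}.
$$

Then $|U^p|\le1$. Select one index $j_p$ for each $p$, and let $\boldsymbol t=(t_{pj_p})_p$. The residual $Y-\boldsymbol t^\top\boldsymbol U$ does not involve the selected signs. Given the other signs, it is constant and the $U^p$ are independent with variances $\sigma_p^2$. Hence $\boldsymbol t\in S(\mu)$ whenever

$$
\sum_p\sigma_p\sum_j|t_{pj}-t_{pj_p}|\le B.\tag{5}
$$

For Theorem 1(a), take $k_p=L_p$. Choose slopes in $[-K,K]$, small enough for (5), such that the $L^*$ sums $\boldsymbol 1^\top\boldsymbol t$ are distinct. Apply Lemma 3 to any $L+1$ of them.

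For Theorem 2(c), take $k_1=L+1$ and the slopes $-L\delta,(-L+2)\delta,\dots,L\delta$, with $\delta=B/(\sigma_1L(L+1))$. The left side of (5) is at most $\sigma_1\delta L(L+1)=B$, and $L\delta\le B/(2\sigma_1)\le K$. Lemma 3 gives $r_n(L)\ge A\delta$.

For Theorem 2(b), use this construction with $L=1$ in a coordinate attaining $\sigma_{\min}$. In every other coordinate, take $k_p=1$ and slope zero.

The logarithmic lower bounds need one more construction. For $\beta_p\in(0,1)$, $h_p\ge0$ and $s\in[-1,1]$, define positive measures on $\{-1,0,1\}$ by

$$
\rho_{p,s}(\pm1)=\beta_p/2,\qquad \rho_{p,s}(0)=(1-\beta_p)\cosh(sh_p).
$$

**Lemma 4.** *Let $D\subset\mathbb R^P$ be finite. Suppose that the law proportional to $e^{st_pu}\rho_{p,s}(u)$ has variance greater than $\sigma_p^2$ for all $p$, $s\in[-1,1]$ and $\boldsymbol t\in D$. Fix $\epsilon>0$ and put $\lambda_n=(1+\epsilon)B^{-1}\log n$. Then there are laws $\mu_{n,\boldsymbol t}$, $\boldsymbol t\in D$, within total variation distance $o(1/n)$ of a common law, with $\boldsymbol t/\lambda_n\in S(\mu_{n,\boldsymbol t})$.*

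**Proof.** Let $\mathcal K_p\subset\mathbb R^3$ be the cone of nonnegative multiples of laws on $\{-1,0,1\}$ with variance at least $\sigma_p^2$. Let $\mathcal K\subset\mathbb R^{3^P}$ be the convex cone generated by their tensor products.

A product of interior points of the $\mathcal K_p$ is interior to $\mathcal K$. Indeed, each factor is a sum of three linearly independent vectors of $\mathcal K_p$. The tensor products of these vectors form a basis contained in $\mathcal K$, and in this basis the given product has all coordinates equal to one.

With $\rho_s=\bigotimes_p\rho_{p,s}$, the vectors $(e^{s\boldsymbol t^\top\boldsymbol u}\rho_s(\boldsymbol u))_{\boldsymbol u}$, for $s\in[-1,1]$ and $\boldsymbol t\in D$, therefore form a compact subset of the interior of $\mathcal K$.

Let $\psi(y)=-\sqrt{J^2+y^2}$, so that $|\psi'|\le1$ and $|\psi''|\le1/J$. Define $g(\boldsymbol u,y)=\rho_{\psi'(y)}(\boldsymbol u)e^{\psi(y)}$. Uniformly in $v\in\mathbb R$, $\boldsymbol u$ and $\boldsymbol t\in D$,

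$$
e^{-\psi(v)}g(\boldsymbol u,v+\boldsymbol t^\top\boldsymbol u)=e^{\psi'(v)\boldsymbol t^\top\boldsymbol u}\rho_{\psi'(v)}(\boldsymbol u)+O(1/J).
$$

Fix $J$ so large that the left side, as a vector indexed by $\boldsymbol u$, always lies in $\mathcal K$. Let $(\boldsymbol U,\tilde Y)$ have density proportional to $g$. The common law is that of $(\boldsymbol U,\tilde Y/\lambda_n)$.

For $\boldsymbol t\in D$, put $V=(\tilde Y-\boldsymbol t^\top\boldsymbol U)/\lambda_n$. The conditional law of $\boldsymbol U$ given $V$ lies in $\mathcal K$. So the law of $(\boldsymbol U,V)$ given $|V|\le B$ is a mixture of elements of $\mathcal Q$, and belongs to $\mathcal Q$. Since $g(\boldsymbol u,y)=O(e^{-|y|})$,

$$
\mathbb P(|V|>B)=O(e^{-\lambda_nB})=O(n^{-1-\epsilon}).
$$

Take $\mu_{n,\boldsymbol t}$ to be the common law conditioned on $|V|\le B$. ◆

The slopes $\boldsymbol t/\lambda_n$ lie in $[-K,K]^P$ for large $n$, so Lemma 3 applies to them.

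**Theorem 2(a).** Choose $0<h_p<\kappa(\sigma_p)$. Since $F(\tanh h_p)>\sigma_p^2$, there is $\beta_p\in(0,1)$ with $\beta_p-\beta_p^2\tanh^2h_p>\sigma_p^2$.

Take $D=\{\boldsymbol h,-\boldsymbol h\}$. The tilted laws in Lemma 4 have second moment $\beta_p$ and mean $\pm\beta_p\tanh(sh_p)$, so its hypothesis holds. Lemma 3 gives

$$
r_n(1)\ge\frac{AB\sum_ph_p}{(1+\epsilon)\log n}
$$

for large $n$. Let $h_p\uparrow\kappa(\sigma_p)$ and $\epsilon\downarrow0$.

**Theorem 1(b) and Corollary 1.** Fix any $L$. Take $h_p=0$, $\beta_p\in(\sigma_p^2,1)$ and $D=\{(j\delta,0,\dots,0):0\le j\le L\}$. By continuity, the hypothesis of Lemma 4 holds for small $\delta>0$. The resulting effects are spaced $A\delta/\lambda_n$ apart, so Lemma 3 gives $r_n(L)\ge A\delta/(2\lambda_n)$.

For large $n$, an interval of length at most $\ell_n$ contains at most one of these $L+1$ effects. The infimum in Corollary 1 is therefore at most $1/(L+1)+o(1)$. Since $L$ is arbitrary, it tends to zero. ◆

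## References

[1] J. Zhang, Y. Lin, X. Song, H. Ning, Generative adversarial mediation network: A novel generative learning approach to causal mediation analysis, Knowl.-Based Syst. (2023) 111117.

[2] Y. Ritov, P.J. Bickel, Achieving information bounds in non and semiparametric models, Ann. Statist. 18 (1990) 925–938.

[3] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

[4] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

[5] H. Hu, D. Simchi-Levi, Sharp structure-agnostic minimax risk for partial linear models, 2026, arXiv:2609.07997.

[6] P.M. Robinson, Root-N-consistent semiparametric regression, Econometrica 56 (1988) 931–954.

[7] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, Econom. J. 21 (2018) C1–C68.

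[8] J. Jin, L. Mackey, V. Syrgkanis, It's hard to be normal: The impact of noise on structure-agnostic estimation, 2025, arXiv:2507.02275.

[9] X. D'Haultfœuille, A. Maurel, Another look at the identification at infinity of sample selection models, Econometric Theory 29 (2013) 213–224.

[10] S.R. Howard, S.D. Pimentel, The uniform general signed rank test and its design sensitivity, Biometrika 108 (2021) 381–396.

[11] R. Wang, W. Miao, Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error, arXiv:2408.06211.

[12] P.O. Hoyer, S. Shimizu, A.J. Kerminen, M. Palviainen, Estimation of causal effects using linear non-Gaussian causal models with hidden variables, Internat. J. Approx. Reason. 49 (2008) 362–378.

[13] D. Tramontano, M. Drton, J. Etesami, Parameter identification in linear non-Gaussian causal models under general confounding, arXiv:2405.20856.

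[14] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.
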